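# The Pareto Set of a Multicriteria Quadratic Boolean Problem with Large Stability Radius and Few Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Pareto set of $m$ quadratic criteria in $n$ Boolean variables that are unconstrained or subject to a fixed number of cardinality constraints. Suppose that the stability radius in the Chebyshev norm is at least $\varepsilon$ times the largest absolute value of a coefficient. For fixed $m$ and $\varepsilon$, we prove that the Pareto set, which may be exponentially large, is a union of $n^{O(\log n)}$ faces of the cube (sections of faces in the constrained case). These faces and the exact number of efficient solutions can be computed in time $n^{O(\log n)}$. The exponent has the optimal order in $n$ and is polynomial in $m$ and $1/\varepsilon$. For the multicriteria maximum cut problem under the same stability assumption, both bounds are polynomial in $n$.

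**Keywords:** Boolean programming, quadratic problem, multicriteria optimization, Pareto set, stability radius, exact algorithm, maximum cut

## 1 Introduction

The stability radius of a multicriteria discrete problem measures how far its coefficients can be perturbed before a new efficient solution appears. Emelichev and Nikulin [1] bounded this radius for quadratic Boolean problems, continuing work on linear criteria [2, 3]. For a single linear criterion, there are also algorithms [4] and probabilistic estimates [5] for the radius. These results do not say what a large radius implies about the Pareto set, or whether it helps to find that set.

For scalar problems, the question whether stable instances are easy was raised by Bilu and Linial [6]. The results closest to ours are a polynomial algorithm for stable dense instances of maximum cut [7] and quasi-polynomial bounds for robust communities in networks [8]. There, each solution sought is itself robust, so it can be read off from an approximation of its gradient. The stability studied in [1] is weaker, since it protects only the *inefficient* solutions. The efficient ones may be exponentially many, and they may disappear under arbitrarily small perturbations. Work on the tractability of multicriteria problems concerns approximation [9], randomly perturbed data [10], or special combinatorial structure [11, 12]. We know of no earlier result that derives the shape of the Pareto set, or an exact algorithm for it, from a lower bound on its stability radius.

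We obtain such a result when feasibility depends only on the numbers of ones in $\ell\ge0$ disjoint blocks of variables. Suppose that the radius in the Chebyshev norm is at least $\varepsilon$ times the norm of the data. Let $w$ be the least number of ones in a feasible solution, or $1$ if that number is zero. Put

$$L=\frac{m^2}{\varepsilon^2}\,\ln^2\frac{2m}{\varepsilon}\,\Big(\ell+\ln\frac{2n}{w}\Big).\tag{1}$$

Theorem 1 states that the Pareto set is then a union of $n^{O(L)}$ sections of faces of the cube, and that it can be found and counted exactly in time $n^{O(L)}$. For fixed $m$ and $\varepsilon$, this yields a polynomial algorithm for multicriteria maximum cut under the same stability assumption. Theorem 2 shows that the exponent must grow like $\log n$ in the unconstrained case, and at least linearly in $m$.

The proof has two main steps. Lemma 4 shows that efficiency spreads from a bounded neighborhood of one point to a whole section of a face. Lemma 5 shows that the maximal faces obtained in this way avoid an explicit pattern on every large enough set of coordinates within a block.

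Several standard tools are used: guessing a gradient and solving a linear program [13], multiplicative updates [14], rounding by linear dependences [15], dissociated sets [16] (compare their use in [17]), and the Sauer–Shelah lemma [18].

## 2 Problem formulation and basic definitions

We follow the notation of [1]. Write $N_m=\{1,\dots,m\}$ and $\mathbf E^n=\{0,1\}^n$, $n\ge2$. Let $|u|=\|u\|_1$, and let $e_i$ be the $i$-th unit vector. A nonzero array $A=[a_{ijk}]\in\mathbf R^{n\times n\times m}$ with cuts $A_k$ defines the criteria

$$f_k(x)=x^TA_kx\to\min_{x\in X},\qquad k\in N_m,$$

on a set $X\subseteq\mathbf E^n$. Put $g_k(x,y)=f_k(x)-f_k(y)$. A solution $y$ *dominates* $x$ if all $g_k(x,y)$ are nonnegative and at least one is positive. The problem $Z_m(A)$ is to find the *Pareto set* $P=P_m(A)$ of undominated (*efficient*) solutions.

For $p,q\in[1,\infty]$, let $\|A\|_{pq}$ be the $l_q$ norm of the vector of entrywise $l_p$ norms of the cuts. The *stability radius* $\rho_m(p,q)$ is the supremum of those $\delta\ge0$ for which

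$$\|B\|_{pq}<\delta\ \Longrightarrow\ P_m(A+B)\subseteq P_m(A).$$

We abbreviate $\|A\|=\|A\|_{\infty\infty}$ and $\rho=\rho_m(\infty,\infty)$. For $\varepsilon\in(0,1]$, the problem is *$\varepsilon$-stable* if $\rho\ge\varepsilon\|A\|$.

Some restriction on $X$ is unavoidable, because $A_2=-A_1$ gives $P=X$ and $\rho=\infty$. Let $N_n$ be partitioned into *blocks* $I_0,I_1,\dots,I_\ell$, where only $I_0$ may be empty. Put

$$\nu(x)=\Big(\sum_{i\in I_j}x_i\Big)_{j\in N_\ell}.$$

We assume throughout that

$$X=\{x\in\mathbf E^n:\ \nu(x)\in V\}\ne\emptyset,\tag{2}$$

where $V\subseteq\{0,\dots,n\}^\ell$ is an arbitrary set, given by a list. As above, $w=\max\{1,\min_{x\in X}|x|\}$.

The case $\ell=0$ is $X=\mathbf E^n$. Form (2) also covers portfolio selection with quotas on sectors. More generally, it covers any fixed number of linear constraints with bounded integer coefficients: variables with equal columns are put in one block.

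A *face* of $\mathbf E^n$ is obtained by fixing some coordinates and leaving the others *free*. A *cell* is a nonempty set $\{x\in F:\nu(x)=b\}$, where $F$ is a face and $b\in V$. For $\ell=0$, the cells are exactly the faces.

For $x,y\in\mathbf E^n$, put $D(x,y)=\sum_{i,j}|x_ix_j-y_iy_j|$. If $c=x^Ty$, $a=|x|-c$ and $a'=|y|-c$, then $D(x,y)=a^2+a'^2+2c(a+a')$. Hence

$$\tfrac12|x-y|\,(|x|+|y|)\le D(x,y)\le|x-y|\,(|x|+|y|).\tag{3}$$

The next lemma is essentially Corollary 1 of [1]. We include a proof because [1] writes $g_k(x,y)$ as $(x-y)^TA_k(x-y)$, which in general is a different quantity.

**Lemma 1** *Let $\delta>0$. Then $\rho\ge\delta$ if and only if for every $x\in X\setminus P$ there is $y\in X\setminus\{x\}$ with $g_k(x,y)\ge\delta D(x,y)$ for all $k\in N_m$.*

**Proof.** A perturbation $B$ changes $g_k(x,y)$ by at most $\|B\|D(x,y)$. This gives sufficiency.

Conversely, let $x\notin P$ and $0<\alpha<\delta\le\rho$. Take $b_{ijk}=\alpha(1-2x_ix_j)$. This perturbation lowers every $g_k(x,y)$ by $\alpha D(x,y)$, and $x$ remains inefficient. So some $y\ne x$ satisfies $g_k(x,y)\ge\alpha D(x,y)$ for all $k$. Since $X$ is finite, we may let $\alpha\to\delta$. ∎

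## 3 Auxiliary statements

In this section the problem is $\varepsilon$-stable. We scale $A$, symmetrize its cuts, and decrease $\varepsilon$ by a factor of at most two. We may thus assume that

$$\|A\|\le1,\qquad A_k=A_k^T,\qquad \rho\ge\varepsilon,\qquad 1/\varepsilon\in\mathbf N.$$

Then $g_k(x,y)=(x-y)^TA_k(x+y)$. By Lemma 1 and (3), every inefficient $x$ has a *witness*, that is, a solution $y\in X\setminus\{x\}$ with

$$g_k(x,y)\ge\frac\varepsilon2\,|x-y|\,(|x|+|y|),\qquad k\in N_m.\tag{4}$$

Let $\kappa$ be the largest integer with $2^\kappa\le(64\kappa/\varepsilon)^{m+1}$. Then $m+1\le\kappa=O(m\ln(2m/\varepsilon))$. Set

$$r=\frac{12}\varepsilon,\quad R=\kappa r,\quad s=4R^2,\quad \tau=2R(R+1),\quad \theta=\frac\varepsilon{32},\quad \eta=\frac\theta{\kappa+1}.$$

Note that

$$\varepsilon s=48\kappa^2r\ge192r.\tag{5}$$

We assume $n\ge s$, so that $m\le n$. Smaller $n$ will be handled by exhaustive search.

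In statements about algorithms, $A$ is rational. The phrase *within the time bound* means in deterministic time $n^{O(L)}$ times a polynomial in the input length. All implied constants in this section are absolute.

**Lemma 2** *Within the time bound one can construct a set $\Pi\subset\mathbf R^n$ of $n^{O(L)}$ probability vectors with the following property. For every probability vector $\xi$ with entries at most $2/w$, some $\pi\in\Pi$ satisfies*

$$\|A_k(\xi-\pi)\|_\infty\le\eta,\qquad k\in N_m.\tag{6}$$

**Proof.** Let $a$ be a row of some $A_k$ or the negative of such a row. The *update* by $a$ replaces each $\pi_i$ with

$$\pi_i\,\frac{1+\eta a_i/2}{1+\eta a^T\pi/2}.$$

Let $\Pi$ consist of all vectors obtained from the uniform vector by at most $4\eta^{-2}\ln(2n/w)=O(L)$ updates. Each update is one of at most $2mn$, so $|\Pi|\le n^{O(L)}$.

For uniform $\pi$, the relative entropy $\sum_i\xi_i\ln(\xi_i/\pi_i)$ is at most $\ln(2n/w)$. While (6) fails, update by an $a$ with $a^T(\xi-\pi)>\eta$. Since $t-t^2\le\ln(1+t)\le t$ for $|t|\le1/2$, the relative entropy drops by at least

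$$\frac\eta2a^T\xi-\frac{\eta^2}4-\frac\eta2a^T\pi>\frac{\eta^2}4.$$

Relative entropy is nonnegative, so the process stops at a vector of $\Pi$. ∎

We say that $\pi$ *fits* a solution $x\ne0$ if (6) holds for $\xi=x/|x|$. Every nonzero $x\in X$ is fitted by some $\pi\in\Pi$.

**Lemma 3** *Whether a given $x\in X$ is efficient can be decided within the time bound.*

**Proof.** Put $\mu=m+\ell+2$. First compare $x$ with all $y\in X$ such that $|x-y|\le\mu r$. This is within the time bound, since $\mu r=O(L)$.

Next, go through all $\pi\in\Pi$, all $(b_1,\dots,b_\ell)\in V$, and all integers $b_0\in[0,n]$ and $d\in(\mu r,n]$. Put $\omega=|x|+b_0+\dots+b_\ell$, and test the following system in $y\in[0,1]^n$ for feasibility:

$$\begin{gathered}\sum_{i\in I_j}y_i=b_j\quad(0\le j\le\ell),\qquad |x-y|=d,\\ \|A_k(x+y-\omega\pi)\|_\infty\le\eta\omega,\qquad (x-y)^TA_k\pi\ge\Big(\frac\varepsilon2-\eta\Big)d\qquad(k\in N_m).\end{gathered}\tag{7}$$

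The system is linear because $x$ is Boolean. Declare $x$ inefficient if a dominating solution was found or one of the systems is feasible.

The first three conditions of (7) imply

$$|g_k(x,y)-\omega(x-y)^TA_k\pi|\le\eta\omega d.\tag{8}$$

Suppose $x$ has a witness $y$ with $|x-y|>\mu r$. Then $\omega=|x|+|y|\ge w$, and we may apply Lemma 2 to $(x+y)/\omega$. By (4) and (8), $y$ solves one of the systems. So every inefficient $x$ is detected.

Conversely, let $y$ solve (7). Then $0<d\le\omega$, and (8) gives

$$g_k(x,y)\ge\varepsilon d\omega/4>3\mu\omega,\qquad k\in N_m.\tag{9}$$

We round $y$, using the potential $\Psi(y)=\sum_iy_i(1-y_i)$, which initially is at most $d$.

While $y$ has at least $\mu$ fractional coordinates, choose $\mu$ of them. There is a vector $\Delta\ne0$ supported on them that has zero sum in every block and satisfies $\Delta^TA_ky=0$ for all $k$, since these are only $\mu-1$ equations. Choose its sign so that $\sum_i\Delta_i(1-2y_i)\le0$. Scale it so that $y+\Delta$ lies in $[0,1]^n$ and has a new integer coordinate, and replace $y$ with $y+\Delta$.

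This lowers $\Psi$ by at least $\|\Delta\|_2^2$. It changes $f_k$ by $|\Delta^TA_k\Delta|\le\mu\|\Delta\|_2^2$. All these replacements together therefore change $f_k$ by at most $\mu d\le\mu\omega$.

Fewer than $\mu$ fractional coordinates remain. Round them so as to preserve the block sums, which are integers. This changes $f_k$ by at most $2\mu\omega$. The resulting vector lies in $X$ and, by (9), dominates $x$. ∎

We turn to the structure of $P$. A *layer* is a nonempty set

$$Y=\{x\in\mathbf E^n:\ \nu(x)=b,\ \ x_i=a_i\text{ for }i\in N_t\},$$

where $b\in V$ and the Boolean word $(a_1,\dots,a_t)$ has exactly $s$ ones and ends in a one. The layers partition $\{x\in X:|x|\ge s\}$, and there are at most $(n+1)^{\ell+s}$ of them. Fix a layer $Y$.

A face $F$ is *regular* if it meets $Y$, its first $t$ coordinates are fixed, and each block $I_j$ with $j\ge1$ satisfies one of two conditions:

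- $I_j$ contains no free coordinate of $F$;
- the points of $F\cap Y$ have at least $R$ ones and at least $R$ zeros at the free coordinates in $I_j$.

The numbers in the second condition are the same for all points of $F\cap Y$. If $F$ is regular, then $F\cap Y$ is a cell. A regular face is *good* if $F\cap Y\subseteq P$.

A *move* is a nonzero vector $u\in\{-1,0,1\}^n$. A face $F$ *allows* $u$ if $z+u\in\mathbf E^n$ for some $z\in F$. This holds exactly when $F$ allows every nonzero component $u_ie_i$. A face allows both $e_i$ and $-e_i$ if $i$ is free, and exactly one of them otherwise.

Let $U_d(F)$ be the set of moves $u$ allowed by $F$ with $|u|\le d$ and $b+\nu(u)\in V$. A *step* is a transition between two points of $F\cap Y$ at distance at most two.

A regular face has the following two properties.

**(a)** *Any two points of $F\cap Y$ are joined by a sequence of steps.* Indeed, one can flip single coordinates in $I_0$ and exchange a zero with a one in the other blocks.

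**(b)** *If $z\in F\cap Y$ and $u\in U_R(F)$, then at most $|u|$ steps lead from $z$ to a point $z'$ with $z'+u\in X$.* Indeed, each coordinate $i$ with $z_i+u_i\notin\{0,1\}$ is free, and we flip it. If $i\notin I_0$, we also flip a free coordinate of opposite value in the same block, outside the support of $u$. These partners can be chosen distinct. If $c$ partners of one value are needed in a block, then at most $|u|-c$ coordinates of that value lie in the support, which leaves at least $R-|u|+c\ge c$ candidates.

Finally, put

$$\lambda(z,u)=\min_{k\in N_m}\,(-2u^TA_kz).$$

Since $g_k(z,z+u)=-2u^TA_kz-u^TA_ku$, we have

$$\Big|\min_kg_k(z,z+u)-\lambda(z,u)\Big|\le|u|^2,\qquad|\lambda(z,u)-\lambda(z',u)|\le2|u|\,|z-z'|.\tag{10}$$

The next lemma shows that goodness of a face can be decided at a single point.

**Lemma 4** *Let $F$ be regular and $x\in F\cap Y$.*

*(i) If $F$ is good, then $\lambda(x,u)\le5|u|^2$ for all $u\in U_R(F)$.*

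*(ii) The face $F$ is good if and only if*

$$x\in P\quad\text{and}\quad\lambda(x,u)\le\frac\varepsilon4|u|\,|x|\ \text{ for all }u\in U_r(F).\tag{11}$$

**Proof.** Let $z\in F\cap Y$ and $u\in U_R(F)$, and suppose that all points within $|u|$ steps of $z$ are efficient. The point $z'$ from (b) then satisfies $\min_kg_k(z',z'+u)\le0$ and $|z-z'|\le2|u|$. By (10),

$$\lambda(z,u)\le5|u|^2.\tag{12}$$

This proves (i). Since $5r\le\varepsilon s/4$, it also proves necessity in (ii).

For sufficiency, by (a) it is enough to show that property (11) passes from a point $z$ to every point one step away.

We first claim that all points within $r$ steps of $z$ are efficient. Otherwise there is an inefficient $z'\in F\cap Y$ with $|z-z'|\le2r$ that is one step from an efficient point $z^0$. Let $y=z'+u$ be a witness for $z'$. Since $z^0$ is efficient, $f_k(y)\ge f_k(z^0)$ for some $k$. For this $k$,

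$$\frac\varepsilon2|u|\,|z'|\le g_k(z',y)\le g_k(z',z^0)\le2(2|z'|+2)\le6|z'|.$$

Hence $|u|\le r$, and so $u\in U_r(F)$. Moreover, $|z'|+|y|\ge2|z|-5r$. Now (4), (10) and property (11) of $z$ give

$$|u|\,(\varepsilon|z|-3r)\le\min_kg_k(z',y)\le|u|\Big(\frac\varepsilon4|z|+5r\Big).$$

Thus $3\varepsilon|z|/4\le8r$, contrary to (5). The claim follows.

By the claim, (12) holds at $z$ for all $u\in U_r(F)$. This is stronger than the assumed inequality (11), which is why errors do not accumulate along a path. If $z''$ is one step from $z$, then $z''$ is efficient, and (10), (12) and (5) give

$$\lambda(z'',u)\le(5r+4)|u|\le\frac\varepsilon4|u|\,|z''|,\qquad u\in U_r(F).$$

So $z''$ satisfies (11). ∎

Consider the good faces that are maximal under inclusion. Let $\mathcal F_Y$ be the family of those intersections of one or more of them that meet $Y$.

**Lemma 5** *Let $\pi\in\Pi$, $0\le j\le\ell$, and let $K\subseteq I_j\setminus N_t$ have $\tau$ elements. Within the time bound one can find a move $v$ supported in $K$, and a subset $T$ of its support on which $v$ takes both signs, with the following property. If $F\in\mathcal F_Y$ allows $v$ and $\pi$ fits a point of $F\cap Y$, then every coordinate in $T$ is free in $F$.*

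**Proof.** Define the linear map

$$h(u)=\Big(u^TA_1\pi,\ \dots,\ u^TA_m\pi,\ \sum_iu_i\Big).$$

Call $S\subseteq K$ *dissociated* if $\|h(u)\|_\infty>\theta$ for every move $u$ supported in $S$. If $S\ne\emptyset$ is dissociated, then $h$ maps the $2^{|S|}$ Boolean vectors supported in $S$ to points of $[-|S|,|S|]^{m+1}$ at pairwise $l_\infty$ distances greater than $\theta$. Hence $2^{|S|}\le(2|S|/\theta)^{m+1}$, so $|S|\le\kappa$.

Suppose $S$ is a maximal dissociated subset of a set $K'\subseteq K$, and $i\in K'\setminus S$. Some move $u$ supported in $S\cup\{i\}$ has $\|h(u)\|_\infty\le\theta$, and necessarily $u_i\ne0$. So, for either sign $\alpha$, there is $\sigma\in\{-1,0,1\}^n$ supported in $S$ with $\|h(\sigma-\alpha e_i)\|_\infty\le\theta$. The last coordinate of $h(\sigma-\alpha e_i)$ is an integer, so the entries of $\sigma$ sum to $\alpha$. In particular, $\sigma$ is a move.

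Remove $2Rr$ sets from $K$ in succession, each a maximal dissociated subset of what remains. They can be found greedily, testing at most $3^{\kappa+1}$ moves at a time. At least $\tau-2Rr\kappa=2R$ coordinates survive. Let $T$ consist of $2R$ of them, and give them signs $\alpha_i$, with $R$ of each kind.

Assign $r$ of the removed sets to each $i\in T$, using each set once. We obtain moves $\sigma^{i,1},\dots,\sigma^{i,r}$ such that

$$|\sigma^{i,c}|\le\kappa,\qquad\|h(\sigma^{i,c}-\alpha_ie_i)\|_\infty\le\theta.\tag{13}$$

The supports of all these moves are disjoint from each other and from $T$. Put

$$v=\sum_{i\in T}\Big(\sum_{c=1}^r\sigma^{i,c}-\alpha_ie_i\Big).$$

It suffices to verify the property for a maximal good face $F$. Indeed, both hypotheses pass from an intersection to each of its members, and a coordinate that is free in each member is free in the intersection.

So let $F$ be a maximal good face that allows $v$, and let $\pi$ fit $x\in F\cap Y$. Let $F'$ be obtained from $F$ by freeing the coordinates in $T$. We show that $F'$ is good, which forces $F'=F$.

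First, $F'$ is regular. This is immediate if $j=0$ or if $I_j$ already contains a free coordinate of $F$. Otherwise, since $F$ allows each $-\alpha_ie_i$, the point $x$ has $R$ ones and $R$ zeros on $T$, as required.

Now let $u\in U_r(F')$. Each component of $u$ that $F$ does not allow has the form $\alpha_ie_i$ with $i\in T$. For such an $i$, the support of $u$ has at most $r-1$ other elements, so it misses the support of some $\sigma^{i,c}$. Replace the component $\alpha_ie_i$ with this $\sigma^{i,c}$.

After all such replacements we have a move $u'$ allowed by $F$. Each replacement preserves the sum in the block $I_j$, so $\nu(u')=\nu(u)$. By (13),

$$|u'|\le\kappa|u|\le R,\qquad|u-u'|\le(\kappa+1)|u|,\qquad\|h(u-u')\|_\infty\le\theta|u|.$$

In particular, $u'\in U_R(F)$. Since $\pi$ fits $x$,

$$|(u-u')^TA_kx|\le\big(\theta+\eta(\kappa+1)\big)|u|\,|x|=\frac\varepsilon{16}|u|\,|x|,\qquad k\in N_m.$$

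Lemma 4(i) and (5) now yield

$$\lambda(x,u)\le\lambda(x,u')+\frac\varepsilon8|u|\,|x|\le5\kappa^2r|u|+\frac\varepsilon8|u|\,|x|\le\frac\varepsilon4|u|\,|x|.$$

As $x\in P$, Lemma 4(ii) shows that $F'$ is good. ∎

## 4 Bounds on the complexity of the Pareto set

**Theorem 1** *Let $Z_m(A)$ be an $\varepsilon$-stable problem with a feasible set of the form (2), and let $L$ be given by (1).*

*(i) The Pareto set $P_m(A)$ is a union of $n^{O(L)}$ cells. In particular, for $X=\mathbf E^n$ it is a union of $n^{O(L)}$ faces.*

*(ii) Given $X$ and rational $A$ and $\varepsilon$, a deterministic algorithm finds such cells and the number $|P_m(A)|$ in time $n^{O(L)}$ times a polynomial in the input length.*

*The implied constants are absolute.*

**Proof.** If $n<s$, then $2^n\le n^{O(L)}$, and we can compare all pairs of solutions. So let $n\ge s$.

There are at most $(n+1)^s$ solutions with $|x|<s$. Each forms a cell by itself and can be tested by Lemma 3. The other solutions are divided among $n^{O(L)}$ layers, so it suffices to treat one layer $Y$.

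Each point of $P\cap Y$ is a good face of dimension zero. Hence $P\cap Y$ is the union of the cells $F\cap Y$ over the maximal good faces $F$. We shall construct a list of $n^{O(L)}$ faces that contains the whole family $\mathcal F_Y$.

A face $F\in\mathcal F_Y$ is determined by the $2(\ell+1)$ sets

$$S_j^\alpha(F)=\{i\in I_j\setminus N_t:\ F\text{ allows }\alpha e_i\},\qquad0\le j\le\ell,\quad\alpha=\pm1.$$

Let $\pi\in\Pi$ fit a point of $F\cap Y$. For a $\tau$-element set $K\subseteq I_j\setminus N_t$, take $v$ and $T$ from Lemma 5. They depend on $\pi$ and $K$, but not on $F$. We claim that

$$S_j^\alpha(F)\cap K\ne\{i\in K:\ v_i=\alpha\}.\tag{14}$$

Suppose equality holds. Where $v_i=\alpha$, the face allows $v_ie_i$. Where $v_i=-\alpha$, it does not allow $\alpha e_i$, so it allows $v_ie_i$ and the coordinate $i$ is fixed. Thus $F$ allows $v$, while some coordinate of $T$ is fixed. This contradicts Lemma 5.

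We use the Sauer–Shelah lemma [18] in the following form. Let $\mathcal S$ be a family of subsets of a set $J$ with $|J|\le n$. Suppose that every $\tau$-element set $K\subseteq J$ has a subset that is not of the form $S\cap K$ with $S\in\mathcal S$. Then

$$|\mathcal S|\le\sum_{i<\tau}\binom ni\le(n+1)^\tau.$$

Fix $\pi$, $j$ and $\alpha$. For an initial segment $J$ of $I_j\setminus N_t$, let $\mathcal S(J)$ consist of all subsets of $J$ that avoid the trace forbidden in (14) on every $\tau$-element set $K\subseteq J$. Then $|\mathcal S(J)|\le(n+1)^\tau$.

A member of $\mathcal S(J)$ restricts to a member of the family for the preceding segment. So these families can be constructed within the time bound, by adding one coordinate at a time and discarding the sets that have a forbidden trace.

Combining the choices for all $j$ and $\alpha$, and going through all $\pi$, we obtain a list of at most

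$$|\Pi|\,(n+1)^{2(\ell+1)\tau}=n^{O(L)}$$

faces that contains $\mathcal F_Y$. This proves (i).

Regularity of a listed face is checked directly. Goodness is checked at one point by Lemma 4(ii), using Lemma 3 and at most $(2n+1)^r$ moves. The maximal faces among those that pass are exactly the maximal good faces. This produces the required cells.

It remains to count. A listed face that meets $Y$ belongs to $\mathcal F_Y$ exactly when it lies in some maximal good face and equals the intersection of all maximal good faces containing it. So $\mathcal F_Y$ can be computed.

Each $x\in P\cap Y$ lies in a unique smallest member of $\mathcal F_Y$, namely the intersection of the maximal good faces containing $x$. Let $c(G)$ be the number of points whose smallest member is $G$. Then

$$|G\cap Y|=\sum_{G'\in\mathcal F_Y,\ G'\subseteq G}c(G'),\qquad G\in\mathcal F_Y.$$

The left-hand side is an explicit product of a power of two and $\ell$ binomial coefficients. The system is triangular, so it determines all $c(G)$. Their sum is $|P\cap Y|$. This proves (ii). ∎

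The algorithm is given $\varepsilon$ and does not verify that the problem is $\varepsilon$-stable.

In the next two corollaries we omit the factor polynomial in the input length.

**Corollary 1** *Under the assumptions of Theorem 1(ii), the efficient solutions can be listed without repetition with delay $n^{O(L)}$, and any rational linear function can be minimized over $P_m(A)$ in time $n^{O(L)}$. For fixed $m$ and $\ell$, the bound $n^{O(L)}$ is*

- *$n^{O(\log n)}$ if $\varepsilon$ is fixed;*
- *polynomial if $\varepsilon$ is fixed and $w/n$ is bounded below by a positive constant;*
- *$\exp(O(n^{1-2\gamma}\ln^4n))$ if $\varepsilon\ge n^{-1/2+\gamma}$, where $0<\gamma<1/2$.*

**Proof.** To list the solutions, run a depth-first search over prefixes, keeping those that extend to a point of one of the cells. A linear function is minimized over a cell by sorting its coefficients within each block. The three estimates follow from (1). ∎

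In the multicriteria maximum cut problem, one maximizes

$$C_k(x)=\sum_{i<j}c_{ijk}(x_i-x_j)^2,\qquad k\in N_m,$$

over $x\in\mathbf E^n$. The weights $c_{ijk}=c_{jik}$ may have any signs. The stability radius is defined as before, with the weights of all pairs perturbed in the Chebyshev norm.

**Corollary 2** *Let a multicriteria maximum cut problem have rational weights in $[-1,1]$ and stability radius at least $\varepsilon\in(0,1]$. Then its Pareto set is a union of*

$$n^{O(m^2\varepsilon^{-2}\ln^2(2m/\varepsilon))}$$

*faces. Given $\varepsilon$, it can be found and counted in time of the same order. This is polynomial for fixed $m$ and $\varepsilon$.*

**Proof.** Let $x$ be inefficient and $0<\alpha<\varepsilon$. Raise the weights of the pairs cut by $x$ by $\alpha$, and lower all other weights by $\alpha$. As in Lemma 1, we obtain a vector $y$ defining a different cut, with

$$C_k(y)-C_k(x)\ge\varepsilon d(n-d),\qquad k\in N_m,$$

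where $d=|x-y|$. After complementing $y$ if necessary, $1\le d\le n/2$, and the right-hand side is at least $\varepsilon dn/2$.

Add a block of variables $x_{n+1},\dots,x_{2n}$, all required to equal one. Then

$$-C_k(x)=\sum_{i\ne j}c_{ijk}\,(x_ix_j-x_ix_{n+j}).$$

This is a quadratic form with coefficients in $[-1,1]$. By (3), the extended vectors satisfy $D(x,y)\le4dn$. So, unless all weights vanish, Lemma 1 shows that the new problem is $(\varepsilon/8)$-stable. It has $2n$ variables, $\ell=1$ and $w=n$, and Theorem 1 applies. ∎

Theorem 1 also gives an upper bound on the radius, for all Hölder norms, in terms of the combinatorics of the Pareto set.

**Corollary 3** *Let $X=\mathbf E^n$, and let $M\ge2$ be the least number of faces whose union is $P_m(A)$. For an absolute constant $C$ and all $p,q\in[1,\infty]$,*

$$\rho_m(p,q)\le C\,n^{2/p}m^{1/q}\,\|A\|\,\frac{m\ln(mn)\ln n}{\sqrt{\ln M}}.$$

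**Proof.** Since $\|B\|_{pq}\le n^{2/p}m^{1/q}\|B\|$, we have $\rho_m(p,q)\le n^{2/p}m^{1/q}\rho$. As $P\ne X$, Lemma 1 gives $\varepsilon:=\rho/\|A\|\le1$.

If $\varepsilon<1/n$, the bound follows from $\ln M\le n$. Otherwise Theorem 1 gives $\ln M=O(m^2\varepsilon^{-2}\ln^2(mn)\ln^2n)$, and we solve for $\varepsilon$. ∎

## 5 Attainability of the bounds

The first two parts of the next theorem are unconditional lower bounds on the number of cells. The third gives evidence that quasi-polynomial time is needed even when the answer is a single point.

**Theorem 2**

*(i) For each $n=4^d$, $d\ge1$, there is a $(1/427)$-stable problem with $m=1$ and $X=\mathbf E^n$ whose Pareto set is not a union of fewer than $n^{(\log_2n)/8}$ faces.*

*(ii) For each even $m\ge4$ and infinitely many $n$, there is a $(1/64)$-stable problem with $\ell=1$ and $w=n/2$ whose Pareto set is not a union of fewer than $(n/m-1)^{m/2-1}$ cells.*

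*(iii) Let a clique $K$ with $|K|\ge1024\ln n$ be planted in the random graph $G(n,1/2)$. Put $a_{ij}=-1$ if $i=j$ or $ij$ is an edge, and $a_{ij}=3$ otherwise. With probability at least $1-1/(n-1)$, the resulting scalar problem on $\mathbf E^n$ is $(1/6)$-stable and has the indicator of $K$ as its only optimum.*

Analogues of (i) and (iii) for locally robust communities appear in [8]. Here we need the global inequality of Lemma 1. The example in (i) is related to stabilizer testing [19], and its proof uses Freiman's argument for sets with doubling less than $3/2$ (see [16]).

**Proof.** The letters used as parameters in Section 3 are free for reuse here.

(i) Index the variables by $\mathbf F_2^d\times\mathbf F_2^d$, with the form $[(a,b),(a',b')]=a^Tb'+b^Ta'$. Put $\sigma=2^d$ and $H_{uv}=(-1)^{[u,v]}$. The matrix $H$ is symmetric, and $H^2=\sigma^2I$. Let $a_{uv}=3-4H_{uv}$, so that $\|A\|=7$.

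A subspace is *Lagrangian* if it has $\sigma$ elements and the form vanishes on it. The graphs of symmetric $d\times d$ matrices are Lagrangian, so there are at least $2^{d(d+1)/2}\ge n^{(\log_2n)/8}$ such subspaces. Their indicators have value $-\sigma^2$.

Let $x$ be the indicator of an arbitrary set $S$. Define

$$t=\frac{|S|}\sigma,\qquad\delta=1+\frac{f_1(x)}{\sigma^2},\qquad\beta(u)=|\{v\in S:[u,v]=1\}|.$$

Then $(Hx)_u=|S|-2\beta(u)$, and hence

$$\delta=1-t^2+8\sigma^{-2}\sum_{u\in S}\beta(u)\ge1-t^2.$$

The inequality $x^THx\le\sigma|S|$ gives $\delta\ge3t^2-4t+1\ge t^2-1$. Consequently $\delta\ge|1-t^2|\ge|1-t|$, and

$$\sum_{u\in S}\beta(u)\le\frac{\delta\sigma^2}4,\qquad\|Hx-\sigma x\|_2^2=\frac{\sigma^3}2\,(\delta-3t^2+4t-1)\le\delta\sigma^3.\tag{15}$$

In particular, $\delta\ge0$, so the minimum value is $-\sigma^2$. We claim that the indicator $y$ of some Lagrangian subspace satisfies

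$$D(x,y)\le61\delta\sigma^2=61\,g_1(x,y).\tag{16}$$

If $\delta>1/30$, any Lagrangian subspace will do, since $D(x,y)\le(t^2+1)\sigma^2\le(2+\delta)\sigma^2$.

Let $\delta\le1/30$. Put $G=\{u\in S:\beta(u)\le\sigma/20\}$ and $\Lambda=G+G$. By (15), $|G|\ge(1-6\delta)\sigma\ge4\sigma/5$.

Since $\beta(u+v)\le\beta(u)+\beta(v)$, we have $\beta\le\sigma/10$ on $\Lambda$. Therefore $(Hx-\sigma x)_u\ge\sigma/2$ for $u\in\Lambda\setminus S$, and (15) gives $|\Lambda\setminus S|\le4\delta\sigma$. It follows that

$$|\Lambda|\le(1+5\delta)\sigma\le\tfrac76\sigma<\tfrac32|G|.$$

If $u=a+a'$ with $a,a'\in G$, then $G+a$ and $G+a'$ both lie in $\Lambda$. So $|G\cap(G+u)|\ge2|G|-|\Lambda|>|G|/2$. For $u,v\in\Lambda$, the sets $G+u$ and $G+v$ therefore intersect, which means that $u+v\in\Lambda$. Thus $\Lambda$ is a subspace.

Its size is a power of two between $4\sigma/5$ and $7\sigma/6$, so it equals $\sigma$. If some $u\in\Lambda$ were not orthogonal to $\Lambda$, we would have $\beta(u)\ge\sigma/2-4\delta\sigma>\sigma/10$. Hence $\Lambda$ is Lagrangian.

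Its indicator $y$ satisfies $|x-y|=2|\Lambda\setminus S|+|S|-\sigma\le9\delta\sigma$. By (3), $D(x,y)\le19\delta\sigma^2$, which proves (16).

By (16) and Lemma 1, $\rho\ge1/61$, and the optimal solutions are exactly the indicators of Lagrangian subspaces. They all have $\sigma$ ones, so every face contained in $P$ is a single point.

(ii) Let $m=2h+2$ and $t\ge2$. Take variables $z$, $y_a$ and $x_{ai}$ for $a\in N_h$ and $i\in N_t$. Put

$$\varphi_0=\sum_ay_a-z,\qquad\varphi_a=\sum_ix_{ai}-2y_a\quad(a\in N_h),$$

and minimize the $m$ linear criteria $\pm2\varphi_a-z$, $0\le a\le h$.

By integrality, a change of the variables leads to a dominating solution exactly when it raises $z$ and preserves every $\varphi_a$. Such a change must raise some $y_a$, and then at least two of the variables $x_{ai}$ with the same $a$. Conversely, raising just these four variables lowers every criterion by one. So a solution is inefficient exactly when $z=0$ and, for some $a$, the variable $y_a$ and two of the $x_{ai}$ are zero.

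Double the number of variables to $n=2h(t+1)+2$ by adding a block required to consist of ones. Multiply each criterion by the sum of this block. The new criteria are quadratic forms with $\|A\|=4$. The change of four variables described above now gains $n/2$ in every criterion and has $D\le8n$. By Lemma 1, $\rho\ge1/16$.

Consider the $t^h$ solutions with $z=0$, all $y_a=0$, and exactly one zero among $x_{a1},\dots,x_{at}$ for each $a$. They are efficient. A cell containing two of them also contains their coordinatewise minimum, which is inefficient. So at least $t^h\ge(n/m-1)^{m/2-1}$ cells are needed.

(iii) Let $y$ be the indicator of $K$, and let $x$ be the indicator of a set $S\ne K$. Put $d=|x-y|$ and $D=D(x,y)$. By (3), $D\ge d|K|/2$. The expectation of $g_1(x,y)$ is $D-2|S\setminus K|\ge3D/4$.

Up to a constant, $g_1(x,y)$ is a sum of at most $D/2$ independent variables with values in $\{-2,6\}$. Hoeffding's inequality gives

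$$\Pr\{g_1(x,y)<D/2\}\le e^{-D/256}\le n^{-2d}.$$

There are at most $n^d$ sets $S$ at distance $d$ from $K$. So, with probability at least $1-\sum_{d\ge1}n^{-d}$, we have $g_1(x,y)\ge D(x,y)/2$ for all $x$. In that event $y$ is the only optimum and $\rho\ge1/2$, while $\|A\|\le3$. ∎

For $X=\mathbf E^n$, fixed $m$ and fixed $\varepsilon\le1/427$, the worst-case number of faces is therefore $n^{\Theta(\log n)}$. (For $m>1$, repeat the criterion from part (i).) We do not know whether the factors $m^2$ and $\varepsilon^{-2}$ in (1) are optimal.
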